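\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\bl}{\bm\lambda}
\newcommand{\bw}{\bm\omega}
\newcommand{\bx}{\bm x}
\newcommand{\bv}{\bm v}
\newcommand{\bY}{\bm Y}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bC}{\bm C}

\title{\bf Exact Stability Region of the Bivariate Conditional Poisson INGARCH Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We obtain a necessary and sufficient condition for strict stationarity of the bivariate conditional Poisson (BCP) INGARCH(1,1) process, covering all parameter values and all boundary cases. When the contemporaneous dependence parameter is non-zero, the stability region is in general larger than the region $\rho(\bA+\bB)<1$ known from multivariate Poisson autoregression. Outside two degenerate configurations, the condition is $\rho(\bC)<1$, where $\bC$ equals $\bA+\bB$ with the second column of $\bB$ replaced by zeros. In the degenerate configurations, a Lyapunov exponent must also be negative. Whenever a stationary solution exists, it is unique and ergodic, and the counts are geometrically $\beta$-mixing. The conditional mean process is shown to be an e-chain without any restriction on the coefficients. We also prove that, in the generic case, the second count series has no finite moment of order greater than one.
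\end{abstract}
{\it \textbf{Keywords}:} Absolute regularity; Ergodicity; Heavy tails; Multivariate count time series; Stability theory.

\section{Introduction}

Counts recorded simultaneously at several locations, such as cases of a disease in neighbouring cities, are usually dependent both over time and across series. INGARCH models (Ferland et al., 2006; Fokianos et al., 2009) describe the serial dependence through a linear recursion $\bl_{t+1}=\bw+\bA\bl_t+\bB\bY_t$ for the conditional mean. Long-run forecasts and asymptotic inference rest on the existence of a stationary and ergodic solution, so it matters for which parameter values there is one.

For conditionally Poisson marginals the question is well understood. Liu (2012) and Fokianos et al. (2020) gave sufficient conditions involving matrix norms. Debaly and Truquet (2019) showed that an integrable stationary solution exists if and only if the spectral radius $\rho(\bA+\bB)$ is below one. Debaly et al. (2023) proved geometric $\beta$-mixing under the same condition.

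To allow strong contemporaneous correlation of either sign, Piancastelli, Barreto-Souza and Ombao (2020), henceforth PBO, introduced the BCP-INGARCH process, whose second marginal is mixed Poisson. Their Theorem 2.5 states that $\{\bl_t\}$ is an e-chain if $\|\bA\|_p<1$ for some $p\in[1,\infty]$. From it they deduce a unique stationary solution if also $\rho(\bA+\bB)<1$, and ergodicity if $\|\bA\|_p+2^{1-1/p}\|\bB\|_p<1$. None of these conditions involves the dependence parameter $\phi$.

We determine the stability region of this process exactly, and find that it changes abruptly when $\phi$ leaves zero. For $\phi\ne0$, a large first intensity makes the second count small with high probability, although its conditional mean is unaffected. If the second series feeds the first, a burst in the second series therefore extinguishes itself. For example, take the specification estimated by PBO, with $\bA$ diagonal, and let $\phi\neq0$, $\beta_{12}>0$ and $\alpha_{11}+\beta_{11}>0$. Then a stationary solution exists if and only if
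\[
\alpha_{11}+\beta_{11}<1\quad\mbox{and}\quad\alpha_{22}<1,
\]
however large $\beta_{12}$, $\beta_{21}$ and $\beta_{22}$ are. The same mechanism produces very heavy tails.

The paper proceeds as follows. Section \ref{process} recalls the model, establishes the main theorem and compares it with earlier results. Section \ref{moments} treats the moments of the stationary solution and their bearing on likelihood inference. Section \ref{conclusion} lists some open problems.

\section{Bivariate conditional Poisson INGARCH process}\label{process}

We use the distribution of Berkhout and Plug (2004) in the parameterization of PBO. For $\phi\in\mathbb R$, put $\psi=e^\phi-1$ and $M(u,y)=\exp(\phi y-\psi u)$. We write $(Z_1,Z_2)\sim\mbox{BCP}(x_1,x_2,\phi)$ if $Z_1\sim\mbox{Poisson}(x_1)$ and $Z_2|Z_1\sim\mbox{Poisson}(x_2M(x_1,Z_1))$. The probability function $p_{\bx}$ of this law is positive and continuous in $\bx=(x_1,x_2)^\top$. For $s>0$,
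\begin{equation}\label{Ms}
E\,M(x_1,Z_1)^s=e^{-\kappa_sx_1},\qquad \kappa_s=s\psi-(e^{s\phi}-1).
\end{equation}
We have $\kappa_0=\kappa_1=0$. If $\phi\neq0$, strict concavity gives $\kappa_s>0$ for $0<s<1$ and $\kappa_s<0$ for $s>1$. With $\kappa=\kappa_{1/2}$, Jensen's inequality yields
\begin{equation}\label{small}
E Z_2^s\le x_2^se^{-\kappa_sx_1}\quad(0<s\le1),\qquad P(Z_2>0)\le x_2^{1/2}e^{-\kappa x_1}.
\end{equation}

\begin{definition}
Let $\bw\in(0,\infty)^2$, and let $\bA=(\alpha_{ij})$ and $\bB=(\beta_{ij})$ be non-negative $2\times2$ matrices. The BCP-INGARCH(1,1) process is given by
\[
\bY_t|\mathcal F_{t-1}\sim\mbox{BCP}(\lambda_{1,t},\lambda_{2,t},\phi),\qquad \bl_{t+1}=\bw+\bA\bl_t+\bB\bY_t,\qquad t\ge0,
\]
where $\mathcal F_{t-1}=\sigma(\bl_0,\bY_0,\ldots,\bY_{t-1})$.
\end{definition}

The sequence $\{\bl_t\}$ is a Feller Markov chain. It enters $\mathcal S=[\omega_1,\infty)\times[\omega_2,\infty)$ in one step, and we take $\mathcal S$ as its state space. We write $P_{\bx}$ and $E_{\bx}$ when $\bl_0=\bx$. Strictly stationary solutions correspond to invariant probability measures of the chain, and no moment condition is imposed on them. As in Meyn and Tweedie (1993), $\{\bl_t\}$ is an \emph{e-chain} if, for each continuous $g$ with compact support, the functions $\bx\mapsto E_{\bx}g(\bl_t)$, $t\ge1$, are equicontinuous on compact sets. By conditioning on $\bY_0$, this property extends from $\mathcal S$ to $(0,\infty)^2$.

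\subsection{Stability theory}

Let $|\cdot|$ be the $\ell_1$ norm, $\|\cdot\|$ the induced matrix norm, and $\bm e_2=(0,1)^\top$. The letter $K$ denotes finite constants that may change from line to line. Define
\[
\bC=(c_{ij})=\begin{pmatrix}\alpha_{11}+\beta_{11}&\alpha_{12}\\ \alpha_{21}+\beta_{21}&\alpha_{22}\end{pmatrix},\qquad
\bm b=\begin{pmatrix}\beta_{12}\\ \beta_{22}\end{pmatrix},
\]
and $\Delta=c_{11}(\alpha_{12}+\beta_{12})+\alpha_{12}(\alpha_{22}+\beta_{22})$. Exactly one of the following cases occurs.
\begin{description}
\item[Case I (feedback):] $\Delta>0$.
\item[Case II (triangular):] $\alpha_{12}=\beta_{12}=0$.
\item[Case III (alternating):] $\Delta=0$ and $\alpha_{12}+\beta_{12}>0$. Here $c_{11}=\alpha_{12}\alpha_{22}=\alpha_{12}\beta_{22}=0$.
\end{description}

In Cases II and III we need an auxiliary univariate INGARCH process, which we call the \emph{environment}:
\[
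\xi_k\,|\,\mbox{past}\sim\mbox{Poisson}(U_k),\qquad U_{k+1}=\bar\omega+\bar\alpha U_k+\bar\beta\xi_k .
\]
In Case II, set $q=1$ and $(\bar\omega,\bar\alpha,\bar\beta)=(\omega_1,\alpha_{11},\beta_{11})$, so that the environment is the first component of the process. In Case III, set $q=2$ and $(\bar\omega,\bar\alpha,\bar\beta)=(\omega_1+\alpha_{12}\omega_2,\alpha_{12}\alpha_{21},\alpha_{12}\beta_{21})$. Two applications of the recursion then give
\begin{equation}\label{twostep}
\lambda_{1,t+2}=\bar\omega+\bar\alpha\lambda_{1,t}+\bar\beta Y_{1,t}+\beta_{12}Y_{2,t+1}.
\end{equation}
In both cases, put
\[
a_0=(\bC^q)_{22},\quad a_1=(\bC^{q-1}\bm b)_2,\quad m_k=a_0+a_1M(U_k,\xi_k),\quad S_n=\sum_{k<n}\log m_k .
\]

Suppose that $\rho(\bC)<1$. Then $a_0<1$ and $\bar\alpha+\bar\beta=(\bC^q)_{11}<1$. Hence the environment has a stationary ergodic version with finite moments of all orders (Ferland et al., 2006; Debaly and Truquet, 2019). We mark this version with a star and define
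\[
\gamma=E\log m_0^*\in[-\infty,\infty).
\]
If $a_0+a_1>0$, then $\log m_k$ is a Lipschitz function of $(U_k,\xi_k)$ and $\gamma$ is finite. Two environments started at $u$ and $u'$, and driven by the same unit-rate Poisson processes, satisfy
\begin{equation}\label{contr}
E|\xi_k-\xi_k'|=E|U_k-U_k'|\le(\bar\alpha+\bar\beta)^k|u-u'|.
\end{equation}
Thus, when $a_0+a_1>0$, the environment started at $u$ can be coupled with the stationary one so that
\begin{equation}\label{D}
D=\sum_{k\ge0}\big(|U_k-U_k^*|+|\xi_k-\xi_k^*|+|\log m_k-\log m_k^*|\big)\quad\mbox{satisfies}\quad ED\le K(1+u).
\end{equation}

Our stability condition is
\begin{equation}\tag{S}
\begin{cases}
\rho(\bA+\bB)<1,&\mbox{if }\phi=0,\\
\rho(\bC)<1,&\mbox{if }\phi\ne0\mbox{, in Case I},\\
\rho(\bC)<1\mbox{ and }\gamma<0,&\mbox{if }\phi\ne0\mbox{, in Cases II and III}.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
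\begin{enumerate}
\item[(a)] The BCP-INGARCH(1,1) process has a strictly stationary solution if and only if {\rm(S)} holds.
\item[(b)] Under {\rm(S)}, the stationary solution is unique in law and ergodic, and $E|\bl_0|^s<\infty$ for some $s\in(0,1)$. There is $r<1$ such that the processes started at any $\bx,\bx'\in\mathcal S$ can be coupled with
\begin{equation}\label{couple}
P(\bY_t\ne\bY_t'\mbox{ for some }t\ge n)\le Kr^n(|\bx|^s+|\bx'|^s),\qquad n\geq0.
\end{equation}
The stationary count process is $\beta$-mixing with coefficients $O(r^n)$.
\item[(c)] For all parameter values, $\{\bl_t\}$ is an e-chain.
\end{enumerate}
\end{theorem}

The proof uses four lemmas. The first contains the self-extinguishing mechanism described in the introduction.

\begin{lemma}\label{growth}
\begin{enumerate}
\item[(i)] Under {\rm(S)}, there are $s\in(0,1)$ and $r<1$ such that
\begin{equation}\label{drift}
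E_{\bx}|\bl_t|^s\le K(r^t|\bx|^s+1),\qquad t\ge0,\ \bx\in\mathcal S.
\end{equation}
In Case I, every $s\in(0,1)$ is admissible.
\item[(ii)] In Case III, suppose that $\phi\ne0$, $\rho(\bC)<1$ and $\gamma=0$. For every $\epsilon>0$, there is $s\in(0,1)$ such that $E_{\bx}|\bl_t|^s\le Ke^{\epsilon st}|\bx|^s$ for all $t$ and $\bx$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have
\begin{equation}\label{mean}
E_{\bx}\bl_t=(\bA+\bB)^t\bx+\sum_{j<t}(\bA+\bB)^j\bw .
\end{equation}
With Jensen's inequality, this settles $\phi=0$. Let now $\phi\neq0$ and $\rho(\bC)<1$. Put $M_t=M(\lambda_{1,t},Y_{1,t})$ and $\bm\varepsilon_t=(Y_{1,t}-\lambda_{1,t},\,Y_{2,t}-M_t\lambda_{2,t})^\top$. Then
\begin{equation}\label{rec}
\bl_{t+1}=\bC\bl_t+M_t\lambda_{2,t}\bm b+\bw+\bB\bm\varepsilon_t .
\end{equation}
For fixed $t$, (\ref{mean}) and the Poisson variance give $E_{\bx}|\bl_t|=O(|\bx|)$ and $E_{\bx}|\bm\varepsilon_t|=O(|\bx|^{1/2})$. Let $\bv^\top=(1,1)(\bm I-\bC)^{-1}$ and $V(\bx)=\bv^\top\bx$. The vector $\bv$ is positive, and $\bv^\top\bC\le r_0\bv^\top$ for some $r_0<1$.

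\emph{Step 1: large first intensity.} Let $s_0$ be the prescribed exponent in Case I, and $s_0=1/2$ otherwise. We have $V(\bl_1)\le r_0V(\bx)+K(1+|\varepsilon_{1,0}|+Y_{2,0})$. By subadditivity and (\ref{small}),
\[
E_{\bx}\{V(\bl_1)/V(\bx)\}^{s_0}\le r_0^{s_0}+K\big(|\bx|^{-s_0/2}+e^{-\kappa_{s_0}x_1}\big).
\]
Hence, using Jensen's inequality for smaller exponents, there are $L>\omega_1$ and $r_1<1$ such that
\begin{equation}\label{step1}
E_{\bx}V(\bl_1)^s\le r_1^sV(\bx)^s\qquad\mbox{for }x_1>L\mbox{ and }0<s\le s_0.
\end{equation}

\emph{Step 2: bounded first intensity.} Let $x_1\to u<\infty$ and $x_2\to\infty$. Write $\Rightarrow$ for convergence in law. By (\ref{rec}),
\[
\bl_1/x_2\Rightarrow\bm h=\bC\bm e_2+M(u,\xi_0)\bm b,\qquad \xi_0\sim\mbox{Poisson}(u).
\]
The coordinate $h_i$ is always positive if $\alpha_{i2}+\beta_{i2}>0$, and is zero otherwise. We claim that, for fixed $n\geq1$,
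\begin{equation}\label{fluid}
\bl_n/x_2\Rightarrow\bC^{n-1}\bm h\ \mbox{ in Case I},\qquad \bl_{qn}/x_2\Rightarrow e^{S_n}\bm e_2\ \mbox{ in Cases II and III},
\end{equation}
where the environment starts at $u$.

In Case I, each $\bC^j\bm h$ has a positive first coordinate or a zero second coordinate. This is clear if $c_{11}>0$, because $h_1>0$. If $c_{11}=0$, then $\alpha_{12}>0$ and both coordinates of $\bm h$ are positive. Either the second row of $\bC$ vanishes, or $\bC$ maps positive vectors to positive vectors, and the assertion holds in both situations. Now suppose that $\bl_t/x_2\Rightarrow\bC^{t-1}\bm h$. If the first coordinate of the limit is positive, then $\lambda_{1,t}\to\infty$ in probability, so $M_t\to0$ in probability by (\ref{Ms}). If the second coordinate is zero, we use that $M_t$ is tight, having mean one. Either way $M_t\lambda_{2,t}/x_2\to0$ in probability, and (\ref{rec}) completes the induction.

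In Case II, the first component is the environment started at $x_1$, and (\ref{rec}) gives $\lambda_{2,t+1}/x_2=m_t\lambda_{2,t}/x_2+o_P(1)$. This proves the claim.

In Case III we have $h_1>0$, so $\lambda_{1,1}$ is of order $x_2$, while $\lambda_{2,1}=O_P(x_2)$. By (\ref{Ms}) and (\ref{small}), $M_1\to0$ in probability and $P_{\bx}(Y_{2,1}>0)\to0$. Since $(\bC\bm h)_2=m_0$, equations (\ref{twostep}) and (\ref{rec}) give $(\lambda_{1,2},\lambda_{2,2}/x_2)\Rightarrow(U_1,m_0)$. If $a_0+a_1>0$, then $m_0>0$. As the convergence holds along every sequence with $x_1\to u$ and $x_2\to\infty$, it can be iterated by the Markov property. If $a_0+a_1=0$, then $\bl_2/x_2\to\bm0$ in probability, and (\ref{mean}) gives the same at all later times. This proves (\ref{fluid}).

For $s<1$, the variables $\{V(\bl_N)/V(\bx)\}^s$ are uniformly integrable, so (\ref{fluid}) controls
\[
\Gamma(N,s)=\limsup_{x_2\to\infty}\ \sup_{x_1\le L}E_{\bx}\{V(\bl_N)/V(\bx)\}^s .
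\]
In Case I, $\Gamma(N,s_0)\le Kr_0^{(N-1)s_0}<1$ for large $N$. In the other cases, $\Gamma(qn,s)\le\sup_{u\le L}E_ue^{sS_n}$, which is zero if $a_0+a_1=0$. Otherwise, uniformly in $u\le L$, we have $E_uS_n\le n\gamma+K$ by (\ref{D}), with $K$ free of $n$. Moreover, $E_ue^{S_n}=(a_0+a_1)^n$, and $E_uS_n^2$ is bounded for fixed $n$. The inequality $e^{sz}\le1+sz+Ks^2(z^2+e^z)$, valid for $s\le1/2$, gives
\[
\Gamma(qn,s)\le1+s(n\gamma+K)+K_ns^2 .
\]
Given $\gamma'>\gamma$, we take $n$ large and then $s$ small to obtain $\Gamma(qn,s)<e^{sn\gamma'}$. We choose $\gamma'<0$ for (i) and $\gamma'=q\epsilon$ for (ii).

\emph{Step 3: iteration.} With $N$ and $s$ as in Step 2, put $n(\bx)=1$ if $x_1>L$, and $n(\bx)=N$ otherwise. We have shown that
\[
E_{\bx}V(\bl_{n(\bx)})^s\le\varrho^{\,n(\bx)}V(\bx)^s+K_0,\qquad\bx\in\mathcal S,
\]
with $0<\varrho<1$ in (i) and $\varrho=e^{\epsilon s}$ in (ii). Since $V$ is bounded away from zero on $\mathcal S$, we can choose $K_1$ so that
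\[
E_{\bx}V(\bl_t)^s\le K_1\Big(\varrho^tV(\bx)^s+K_0\sum_{j<t}\varrho^j\Big)
\]
for $t<N$ and all $\bx$. The Markov property at time $n(\bx)$ extends this bound to all $t$ by induction. Both assertions follow.
\end{proof}

We next couple two copies of the process by using, at each time, a maximal coupling of $p_{\bl_t}$ and $p_{\bl_t'}$. Let $T=\inf\{t:\bY_t\ne\bY_t'\}$.

\begin{lemma}\label{coupling}
In the setting of either part of Lemma \ref{growth}, there are $s\in(0,1)$ and $K_2$ such that
\begin{equation}\label{T}
P(T<\infty)\le K_2|\bx|^s|\bx-\bx'|^s,\qquad\bx,\bx'\in\mathcal S,
\end{equation}
and $\{\bl_t\}$ is an e-chain. Under {\rm(S)}, inequality (\ref{couple}) holds with the exponent of (\ref{drift}).
\end{lemma}

\begin{proof}
The total variation distance between two Poisson laws is at most the difference of their means. Also, $M(x_1',y)=M(x_1,y)e^{\psi(x_1-x_1')}$ and $E_{\bx}M_0=1$. Conditioning on the first count therefore gives
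\[
d_{TV}(p_{\bx},p_{\bx'})\le|x_1-x_1'|+\big|x_2-x_2'e^{\psi(x_1-x_1')}\big|.
\]
For $|\bx-\bx'|\le1$, this is at most $K|\bx||\bx-\bx'|$. Since $d_{TV}\le1$ and $|\bx|\ge|\bw|$, we get $d_{TV}(p_{\bx},p_{\bx'})\le K|\bx|^s|\bx-\bx'|^s$ for all $\bx,\bx'\in\mathcal S$ and $s\le1$. On $\{T\ge t\}$ we have $\bl_t-\bl_t'=\bA^t(\bx-\bx')$. Hence
\[
P(T<\infty)\le K|\bx-\bx'|^s\sum_{t\ge0}\|\bA^t\|^sE_{\bx}|\bl_t|^s .
\]
In both settings $\rho(\bA)<1$. Lemma \ref{growth} now gives (\ref{T}), where in part (ii) we take $e^\epsilon\rho(\bA)<1$. On $\{T=\infty\}$ we have $\sup_t|\bl_t-\bl_t'|\le K|\bx-\bx'|$. The e-chain property follows from (\ref{T}) and the uniform continuity of $g$.

Assume (S). We follow the argument of the weak Harris theorem of Hairer et al. (2011). Put
\[
W=|\bx|^s+|\bx'|^s,\qquad d=\min\{1,\,4K_2W|\bx-\bx'|^s\},
\]
and let $W_t$ and $d_t$ be the same functions of $(\bl_t,\bl_t')$. By (\ref{drift}), $EW_t\le K_3(r^tW+1)\le KW$. Fix $\ell$ so large that the following three statements hold.

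First, $EW_\ell\le W/4+K_3$.

Second, $Ed_\ell\le d/2$ whenever $d<1$. This is possible because in that case
\[
Ed_\ell\le P(T<\infty)+4K_2\|\bA^\ell\|^s|\bx-\bx'|^sEW_\ell\le d/4+K\|\bA^\ell\|^sd .
\]

Third, $d_\ell\le1/2$ whenever $W\le4K_3$ and the first $\ell$ count vectors of both copies are zero. This is possible because the intensities are then bounded uniformly in $\ell$ and differ by at most $K\|\bA^\ell\|$. The probability of these zeros is at least some $\delta\in(0,1)$, uniformly on $\{W\le4K_3\}$. So $Ed_\ell\le1-\delta/2$ on that set.

Let $\Phi=\{d(1+\eta W)\}^{1/2}$. By the Cauchy--Schwarz inequality, $(E\Phi_\ell)^2\le(Ed_\ell)(1+\eta W/4+\eta K_3)$. The right side is at most $\Phi^2$ times
\[
\frac{1+\eta K_3}{2},\qquad\Big(1-\frac\delta2\Big)(1+\eta K_3),\qquad\frac{1+2\eta K_3}{1+4\eta K_3}
\]
on the sets $\{d<1\}$, $\{d=1,W\le4K_3\}$ and $\{d=1,W>4K_3\}$, respectively. For small $\eta>0$ all three factors are below one, so $E\Phi_{k\ell}\le r_2^k\Phi$ for some $r_2<1$. By (\ref{T}) and the Markov property, the probability of a disagreement at some time $t\ge k\ell$ is at most $Ed_{k\ell}\le E\Phi_{k\ell}\le Kr_2^kW$. This gives (\ref{couple}).
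\end{proof}

We turn to necessity. We say that the chain \emph{escapes} if, for every $R$, $P_{\bx}(|\bl_t|\le R)\to0$ uniformly for $\bx$ in compact sets. An escaping chain has no invariant probability measure. It is also an e-chain, since the continuous functions $E_{\bx}g(\bl_t)$ tend to zero uniformly on compact sets.

\begin{lemma}\label{escape}
The chain escapes in each of the following situations:
\begin{enumerate}
\item[(i)] $\rho(\bC)\ge1$, or $\phi=0$ and $\rho(\bA+\bB)\ge1$;
\item[(ii)] Case II, with $\rho(\bC)<1$ and $\gamma\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use linear fractional bounds on Laplace transforms, a device from the theory of branching processes (Agresti, 1975). They rest on the inequality $1-e^{-z}\ge z/(1+z)$ for $z\geq0$.

(i) Suppose that $\rho(\bC)\ge1$. Take a non-zero $\bv\ge\bm0$ with $\bv^\top\bC=\rho(\bC)\bv^\top$, and let $c>0$ bound the entries of $\bv^\top\bB$. Discarding the contribution of $Y_{2,0}$, we obtain for $\theta>0$
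\[
E_{\bx}e^{-\theta\bv^\top\bl_1}\le\exp\Big\{-\theta\bv^\top\bw-\frac{\theta}{1+c\theta}\bv^\top\bC\bx\Big\}\le\exp\Big\{-\theta\bv^\top\bw-\frac{\theta}{1+c\theta}\bv^\top\bx\Big\}.
\]
Iteration from $\theta=1$ gives $E_{\bx}e^{-\bv^\top\bl_n}\le\exp\{-\bv^\top\bw\sum_{k<n}(1+ck)^{-1}\}$, which tends to zero uniformly in $\bx$. If $\phi=0$, the two counts are conditionally independent and Poisson. Keeping both gives the same calculation with $\bA+\bB$ in place of $\bC$.

(ii) Here $a_1=\beta_{22}>0$, because $a_0<1$ and $\gamma\ge0$. The first component is autonomous, and we condition on its whole path $\mathcal E$. Then
\[
E\big(e^{-\theta\lambda_{2,t+1}}\,\big|\,\mathcal E,\mathcal F_{t-1}\big)\le\exp\Big\{-\theta\omega_2-\frac{\theta m_t}{1+a_1\theta}\lambda_{2,t}\Big\}.
\]
Iterating backwards from time $n$ with $\theta_0=1$, we find $E(e^{-\lambda_{2,n}}|\mathcal E)\le\exp(-\omega_2\sum_{j<n}\theta_j)$, where
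\[
\theta_j=\frac{G_j}{1+a_1\sum_{i<j}G_i},\qquad G_j=e^{S_n-S_{n-j}}.
\]
Now $a_1\sum_{j<n}\theta_j\ge\sum_{j<n}\log(1+a_1\theta_j)=\log(1+a_1\sum_{j<n}G_j)$. Under the coupling (\ref{D}), it follows that
\[
E_{\bx}e^{-\lambda_{2,n}}\le E\Big(1+a_1e^{-D}\sum_{j<n}G_j^*\Big)^{-\omega_2/a_1}.
\]
The last sum has the law of $\sum_{j<n}m^*_{-1}\cdots m^*_{-j}$, which diverges almost surely. For $\gamma>0$ this follows from the ergodic theorem. For $\gamma=0$ it follows from the theorem of Atkinson (1976): the partial sums of a centred integrable stationary ergodic sequence almost surely return to every neighbourhood of zero infinitely often. Since $ED\le K(1+x_1)$, the bound tends to zero uniformly for bounded $x_1$.
\end{proof}

In Case III the first component is not autonomous, and a different argument is needed.

\begin{lemma}\label{alternating}
Consider Case III with $\phi\ne0$ and $\rho(\bC)<1$. If $\gamma>0$, the chain escapes. If $\gamma=0$, there is no stationary solution.
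\end{lemma}

\begin{proof}
As before $a_1>0$, where now $a_1=c_{21}\beta_{12}+\alpha_{22}\beta_{22}$ and $a_0=c_{21}\alpha_{12}+\alpha_{22}^2$. Let $\tau=\inf\{k\geq0:Y_{2,2k+1}>0\}$. By (\ref{twostep}), we may construct the process as follows. Generate the environment from $U_0=x_1$, set $Y_{1,2k}=\xi_k$ for $k\le\tau$, and draw all other counts from their conditional laws with independent randomness. Then $\lambda_{1,2k}=U_k$ for $k\le\tau$.

We also note that the outcomes $\bY_0=(0,y)^\top$ and $\bY_1=(y,0)^\top$ have positive probability and give
\begin{equation}\label{access}
\tau\ge1,\qquad\lambda_{1,2}=\bar\omega+\bar\alpha x_1,\qquad\lambda_{2,2}\ge(\alpha_{21}\beta_{12}+\beta_{21}+\alpha_{22}\beta_{22})y .
\end{equation}
The coefficient of $y$ is positive because $a_1>0$.

\emph{Step 1: the second intensity follows the environment.} Suppose that $\bl_0=(u,z)^\top$, $Y_{1,0}=y$ and $\log z\ge K_*(1+u+y)$. If the constant $K_*$ is large enough, then $z$ is large and $z^{-1/4}\le M_0\le z^{1/4}$. By Chebyshev's inequality, $Y_{2,0}$ is within a factor $1\pm z^{-1/4}$ of $M_0z$, except with probability $z^{-1/4}$. In that event,
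\begin{gather*}
\lambda_{1,1}\ge(1-z^{-1/4})(\alpha_{12}+\beta_{12}M_0)z\ge z^{3/4}/K,\\
(1-z^{-1/4})(\alpha_{22}+\beta_{22}M_0)z\le\lambda_{2,1}\le z^2 .
\end{gather*}
Chebyshev's inequality and (\ref{small}) then give $Y_{1,1}\ge(1-z^{-1/4})\lambda_{1,1}$ and $Y_{2,1}=0$, except with probability $Kz^{-1/4}$. Finally, $\lambda_{2,2}\ge\alpha_{21}\lambda_{1,1}+\beta_{21}Y_{1,1}+\alpha_{22}\lambda_{2,1}$. After increasing $K_*$, we conclude that
\[
Y_{2,1}=0,\qquad\lambda_{1,1}\ge z^{1/2},\qquad\lambda_{2,2}\ge(1-z^{-1/5})m_0z
\]
with conditional probability at least $1-z^{-1/5}$.

Let $n\le\infty$, and let $z_k$, $k<n$, be positive numbers with $\eta=\sum_{k<n}z_k^{-1/5}\le1/2$. Suppose that the environment satisfies
\begin{equation}\label{good}
x_2e^{S_k}\ge2z_k\quad\mbox{and}\quad\log z_k\ge K_*(1+U_k+\xi_k)\qquad\mbox{for all }k<n.
\end{equation}
We apply the preceding estimate successively and use $\prod_k(1-z_k^{-1/5})\ge1/2$. Given the environment, with probability at least $1-\eta$,
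\begin{equation}\label{track}
\tau\ge n,\qquad\lambda_{2,2k}\ge\tfrac12x_2e^{S_k}\ \ (k\le n,\ k<\infty),\qquad\lambda_{1,2k+1}\ge z_k^{1/2}\ \ (k<n).
\end{equation}

\emph{Step 2: $\gamma>0$.} Take $L$ from (\ref{step1}), whose proof used only $\phi\ne0$ and $\rho(\bC)<1$. Let $O_z=\{\bx\in\mathcal S:x_1<\bar\omega+L+1,\ x_2>z\}$, and apply Step 1 with $n=\infty$ and $z_k=z^{1/2}e^{\gamma k/2}$. By the ergodic theorem and (\ref{D}), the probability of (\ref{good}) tends to one as $z\to\infty$, uniformly in $\bx\in O_z$. Hence
\begin{equation}\label{stay}
\inf_{\bx\in O_z}P_{\bx}\big(|\bl_t|\ge z^{1/4}\mbox{ for all }t\big)\longrightarrow1\qquad\mbox{as }z\to\infty.
\end{equation}
Since $V$ is bounded away from zero, (\ref{step1}) implies that $\{x_1\le L\}$ is reached almost surely from every state, and so is visited infinitely often. A point of this set lies either in $O_z$ or in the compact set $\{x_1\le L,\ x_2\le z\}$. From the latter, (\ref{access}) leads to $O_z$ with probability bounded away from zero. Thus the hitting time $T_z$ of $O_z$ is almost surely finite. As $O_z$ is open in $\mathcal S$, the functions $P_{\bx}(T_z\le t)$ are lower semicontinuous in $\bx$. They increase to one, hence uniformly on compact sets by Dini's theorem. Together with (\ref{stay}), this shows that the chain escapes.

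\emph{Step 3: an invariance principle when $\gamma=0$.} By (\ref{contr}), the series $H(u)=\sum_{k\ge0}E_u\log m_k$ converges and defines a Lipschitz function. The variables
\[
\zeta_k=\log m_k^*+H(U_{k+1}^*)-H(U_k^*)
\]
are stationary, ergodic and square integrable martingale differences. We claim that $\varsigma^2=E\zeta_0^2>0$.

Otherwise, $\log\{a_0+a_1M(u,y)\}=H(u)-H(\bar\omega+\bar\alpha u+\bar\beta y)$ for all integers $y\geq0$ and all $u$ in the support of $U_0^*$. This support is closed and invariant under each contraction $u\mapsto\bar\omega+\bar\alpha u+\bar\beta y$. It therefore contains the fixed points $u_y=(\bar\omega+\bar\beta y)/(1-\bar\alpha)$, and $a_0+a_1M(u_y,y)=1$ for all $y$. So the affine function $y\mapsto\phi y-\psi u_y$ equals a constant $c$ with $a_0+a_1e^c=1$. Since $\phi\ne0$, this forces $\bar\beta>0$, whence $a_0\ge\bar\beta>0$. The mean $\mu=EU_0^*=E\xi_0^*$ satisfies $u_\mu=\mu$, so $E\log M(U_0^*,\xi_0^*)=c$. The variable $\log M(U_0^*,\xi_0^*)$ is not constant, and $z\mapsto\log(a_0+a_1e^z)$ is strictly convex. Jensen's inequality gives $\gamma>0$, a contradiction.

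Stationary ergodic martingale differences with finite positive variance satisfy the functional central limit theorem (Billingsley, 1968, Theorem 23.1). Finiteness of third moments gives $\max_{k\le n}(U_k^*+\xi_k^*)=o_P(n^{1/3})$. In view of (\ref{D}), the following statements hold uniformly over starting values $u\le n^{1/4}$. The process $(S_{\lfloor nt\rfloor}/\sqrt n)_{0\le t\le1}$ converges in law to $\varsigma\mathbb B$, where $\mathbb B$ is a standard Brownian motion. With probability tending to one, $\max_{k\le n}(U_k+\xi_k)\le n^{1/3}$. Since $EU_n$ is bounded by (\ref{contr}), also $U_n\le n^{1/4}$ with probability tending to one.

\emph{Step 4: no stationary solution when $\gamma=0$.} By the reflection principle,
\[
P\Big(\min_{t\le1}\varsigma\mathbb B_t>-1/Q,\ \varsigma\mathbb B_1>3\Big)=P(3<\varsigma\mathbb B_1<3+2/Q),
\]
which is of order $1/Q$ for large $Q$. Fix an integer $Q\ge2$ for which it exceeds $2/Q^2$, and put
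\[
\mathcal G_n=\{\bx\in\mathcal S:x_1\le n^{1/4},\ \log x_2\ge3\sqrt n/Q\}.
\]
Let $\bx\in\mathcal G_n$, and apply Step 1 with $z_k=e^{\sqrt n/Q}$, so that $\eta\to0$ as $n\to\infty$. Consider the event on which $\min_{k\le n}S_k>-\sqrt n/Q$, $S_n>3\sqrt n$, $\max_{k\le n}(U_k+\xi_k)\le n^{1/3}$ and $U_n\le n^{1/4}$. For large $n$, (\ref{good}) holds on this event, and (\ref{track}) then implies $\bl_{2n}\in\mathcal G_{Q^2n}$. By Step 3, there is $n_0$ such that
\[
P_{\bx}(\tau\ge n,\ \bl_{2n}\in\mathcal G_{Q^2n})\ge2/Q^2,\qquad n\ge n_0,\ \bx\in\mathcal G_n.
\]
Iteration gives $P_{\bx}(\tau\ge Q^{2j}n)\ge(2/Q^2)^{j+1}$ for all $j$, so $E_{\bx}\tau=\infty$ on $\mathcal G_n$. By (\ref{access}), $E_{\bx}\tau=\infty$ for every $\bx\in\mathcal S$.

Suppose that a stationary solution exists, and extend it to $t\in\mathbb Z$. We argue as in Kac's recurrence theorem. For $k\geq0$, the events $\{Y_{2,-2k-1}>0,\ Y_{2,-2j-1}=0\mbox{ for }0\le j<k\}$ are disjoint. By stationarity,
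\[
1\ge\sum_{k\ge0}P(Y_{2,-1}>0,\ \tau\ge k)=E\big[1_{\{Y_{2,-1}>0\}}(1+E_{\bl_0}\tau)\big]=\infty,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (S). By (\ref{drift}), the Ces\`aro averages of the laws of $\bl_t$ are tight. By the Feller property, any limit point $\pi$ is invariant, and $\int|\bx|^s\pi(d\bx)<\infty$ by Fatou's lemma. Lemma \ref{coupling} gives (\ref{couple}). The coupled counts thus agree eventually, and $\rho(\bA)<1$ implies $\bl_t-\bl_t'\to\bm0$ almost surely. So $E_{\bx}g(\bl_t)-E_{\bx'}g(\bl_t)\to0$ for every bounded Lipschitz $g$. Integrating $\bx$ and $\bx'$ against two invariant laws shows that these laws coincide. The Markov chain $\{(\bY_t,\bl_t)\}$ then has a unique invariant law, so its stationary version is ergodic. Given the past, the law of $(\bY_t)_{t\ge0}$ depends only on $\bl_0$. Integrating (\ref{couple}) against $\pi\otimes\pi$ therefore bounds the $\beta$-mixing coefficients by $O(r^n)$.

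If (S) fails, Lemmas \ref{escape} and \ref{alternating} rule out a stationary solution. This proves (a) and (b). For (c), Lemma \ref{coupling} applies under (S), and also in Case III with $\phi\neq0$, $\rho(\bC)<1$ and $\gamma=0$. In every other situation the chain escapes.
\end{proof}

\begin{remark}
For every $\phi$, the inequality $\rho(\bA+\bB)<1$ implies {\rm(S)}. Indeed, $\bC\le\bA+\bB$ entrywise, and in Cases II and III we have $\gamma\le\log(a_0+a_1)\le\log((\bA+\bB)^q)_{22}<0$. The stationarity and ergodicity regions of PBO are therefore both contained in ours.
\end{remark}

\begin{remark}
In Case II with $\alpha_{22}=0$ and $\phi\ne0$, condition {\rm(S)} reads
\[
\alpha_{11}+\beta_{11}<1\quad\mbox{and}\quad\beta_{22}<\exp\Big\{\frac{(e^\phi-1-\phi)\,\omega_1}{1-\alpha_{11}-\beta_{11}}\Big\}.
\]
If $0<\alpha_{11}+\beta_{11}<1$ and $\beta_{22}$ violates the second inequality, the chain escapes. Raising $\beta_{12}$ from zero to any positive value then moves the model to Case I and restores stationarity.
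\end{remark}

\subsection{Existing stability results and their scope}

The proof of Theorem 2.5 in the November 2020 version of PBO uses the inequality $|ab-cd|\le|a-c|\max(b,d)$, which fails when $a=c>0$ and $b\ne d$. The resulting bound would make two BCP laws with the same first mean identical. Our proof does not rely on it. Theorem \ref{main}(c) establishes the e-chain property and removes the hypothesis on $\bA$. We claim it in the standard sense of equicontinuity on compact sets, whereas PBO phrase it with a single modulus for the whole state space.

Theorem 4 of Debaly and Truquet (2019) and Theorem 2.2 of Debaly et al. (2023) require each count to be a unit-rate Poisson process evaluated at its own intensity. They cover the present model only for $\phi=0$. For $\phi\ne0$ the law of $Y_{2,t}$ also depends on $\lambda_{1,t}$, and their threshold $\rho(\bA+\bB)=1$ is no longer the boundary of stationarity.

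Coupling arguments for observation-driven models were developed by Neumann (2011), Douc et al. (2013), Doukhan and Neumann (2019) and Sim et al. (2021), and Lemma \ref{coupling} belongs to this line of work. These results start from an assumed contraction or drift condition. The main task here was to decide exactly when a drift bound holds, for which we used a state-dependent number of steps, as in Meyn and Tweedie (1994). The condition $\gamma<0$ is an analogue of the GARCH criteria of Nelson (1990) and Bougerol and Picard (1992). For univariate softplus INGARCH models, stationarity outside the usual contraction region was recently studied by Lu and Zhu (2026).

\section{Moments and consequences for inference}\label{moments}

The Poisson models of Debaly and Truquet (2019) have finite moments of all orders when $\rho(\bA+\bB)<1$. The next result shows that the BCP-INGARCH process behaves very differently.

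\begin{theorem}\label{mom}
Assume {\rm(S)} and consider the stationary solution. Then $E|\bY_0|<\infty$ if and only if $\rho(\bA+\bB)<1$. In Case I with $\phi\ne0$ and $\bm b\ne\bm0$, we have $E|\bY_0|^s<\infty$ for all $s\in(0,1)$, and $EY_{2,0}^s=\infty$ for all $s>1$.
\end{theorem}

\begin{proof}
If $\rho(\bA+\bB)<1$, the mean is finite by (\ref{mean}) and Fatou's lemma. Conversely, a finite mean $\bm\mu$ is positive and satisfies $(\bA+\bB)\bm\mu=\bm\mu-\bw$. This is strictly below $\bm\mu$ in each coordinate, so $\rho(\bA+\bB)<1$. The assertion for $s<1$ follows from Lemma \ref{growth}(i), Fatou's lemma and Jensen's inequality.

In Case I with $\bm b\ne\bm0$, either $\beta_{12}>0$ or $\alpha_{12}\beta_{22}>0$. Hence $\lambda_{1,j}\ge\delta Y_{2,0}$ for some $\delta>0$ and $j\in\{1,2\}$. Suppose that $EY_{2,0}^s<\infty$ for some $s>1$. By Jensen's inequality and (\ref{Ms}),
\[
E(Y_{2,0}^s|\bl_0)\ge\omega_2^se^{|\kappa_s|\lambda_{1,0}}.
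\]
Thus $\lambda_{1,0}$ has a finite exponential moment, and by stationarity so does $Y_{2,0}$. A further use of Jensen's inequality gives $E\exp(\theta M_0)<\infty$ for some $\theta>0$.

If $\phi>0$, this is impossible even conditionally on $\bl_0$, since $\exp(\epsilon e^{\phi y})$ grows faster than $c^yy!$ for all $\epsilon,c>0$. If $\phi<0$, restricting to the event $Y_{1,0}=0$ gives $E\exp(-\lambda_{1,0}+\theta e^{|\psi|\lambda_{1,0}})<\infty$. Then $E\exp(\lambda_{1,0}^2)<\infty$, and so $E\exp(\delta^2Y_{2,0}^2)<\infty$. This is impossible, because $Y_{2,0}$ is conditionally Poisson with a positive mean.
\end{proof}

\begin{remark}
The score for $\phi$ at time $t$ is $(Y_{1,t}-e^\phi\lambda_{1,t})(Y_{2,t}-M_t\lambda_{2,t})$, and its conditional variance given $\mathcal F_{t-1}$ is $e^\phi\lambda_{1,t}\lambda_{2,t}$. Since $\lambda_{1,t}\lambda_{2,t}\ge\beta_{12}\beta_{22}Y_{2,t-1}^2$, the stationary Fisher information for $\phi$ is infinite in Case I whenever $\phi\ne0$ and $\beta_{12}\beta_{22}>0$. This includes both configurations in Subsection 4.1 of PBO and their non-diagonal fit to the hepatitis data. The central limit argument in their Section 3 requires a finite information matrix, so it does not apply at such parameter values.
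\end{remark}

\section{Concluding remarks}\label{conclusion}

Condition (S) separates the BCP-INGARCH(1,1) models that have a stationary solution from those that do not, and ergodicity and geometric mixing require no further assumption. The familiar inequality $\rho(\bA+\bB)<1$ characterizes only the finiteness of the stationary mean.

Three questions are left open. The first is the limit law of the conditional maximum likelihood estimator when the information is infinite. The second is the exact range of finite moments in Cases II and III. The third is the extension to higher orders and dimensions, where the degenerate configurations are more numerous.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agresti, A. (1975). On the extinction times of varying and random environment branching processes. \emph{J. Appl. Probab.} 12, 39--46.

Atkinson, G. (1976). Recurrence of co-cycles and random walks. \emph{J. London Math. Soc.} 13, 486--488.

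Berkhout, P. and Plug, E. (2004). A bivariate Poisson count data model using conditional probabilities. \emph{Statist. Neerlandica} 58, 349--364.

Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics} 52, 115--127.

Debaly, Z.M., Neumann, M.H. and Truquet, L. (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.

Debaly, Z.M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

Douc, R., Doukhan, P. and Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. \emph{Stochastic Process. Appl.} 123, 2620--2647.

Doukhan, P. and Neumann, M.H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.

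Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. \emph{J. Time Series Anal.} 27, 923--942.

Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 104, 1430--1439.

Fokianos, K., St{\o}ve, B., Tj{\o}stheim, D. and Doukhan, P. (2020). Multivariate count autoregression. \emph{Bernoulli} 26, 471--499.

Hairer, M., Mattingly, J.C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 223--259.

Liu, H. (2012). \emph{Some Models for Time Series of Counts}. PhD thesis, Columbia University.

Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Meyn, S.P. and Tweedie, R.L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

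Meyn, S.P. and Tweedie, R.L. (1994). State-dependent criteria for convergence of Markov chains. \emph{Ann. Appl. Probab.} 4, 149--168.

Nelson, D.B. (1990). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6, 318--334.

Neumann, M.H. (2011). Absolute regularity and ergodicity of Poisson count processes. \emph{Bernoulli} 17, 1268--1284.

Piancastelli, L.S.C., Barreto-Souza, W. and Ombao, H. (2020). Flexible bivariate INGARCH process with a broad range of contemporaneous correlation. arXiv:2011.08799.

Sim, T., Douc, R. and Roueff, F. (2021). General-order observation-driven models: ergodicity and consistency of the maximum likelihood estimator. arXiv:2106.05201.

\endgroup
\end{document}
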